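# Epistatic Clustering in Growing Dimension: Sharp Thresholds for the Order Consistency of BIC

Claude

*Autonomous unpublished manuscript*

The Bayesian information criterion (BIC) is known to recover the order of an epistatic Gaussian mixture when the number of attributes $p$ is fixed, the order and the parameters are bounded, and an information matrix is nondegenerate. This article lets $p$ grow with the sample size $n$ and requires of the fitted models only a lower bound on the covariance eigenvalues. Suppose that $p$ grows at most polynomially, and that the true order, the reciprocals of the true mixing proportions, and the ratios of the true eigenvalues to the lower bound remain bounded. With unrestricted covariances, the probability of selecting too large an order then tends to zero. Moreover, BIC is consistent or selects too small an order according as an explicit ratio of Kullback–Leibler divergence to penalty stays above or below one. Ordinary Gaussian mixtures are a special case. When the primary clusters share a covariance structure, the probability of overfitting tends to zero for $p\le c\log n/\log\log n$. This range is optimal up to a constant: in an example with well-separated clusters, it tends to one for $C\log n/\log\log n\le p\le n^\alpha$, $\alpha<1/2$. The proofs rest on a finite-sample likelihood ratio inequality.

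KEY WORDS: Bayesian information criterion; Epistatic mixture; High dimension; Likelihood ratio; Order selection.

## 1. INTRODUCTION

This article asks how many attributes can be used in a model-based cluster analysis before BIC loses the correct number of clusters. We work with the epistatic mixtures of Zhang (2013), in which a unit, such as a gene, may belong to several primary clusters at once. Theorem 1 of that article states that BIC consistently estimates the number of primary clusters. It assumes fixed $p$, a compact parameter space, a known bound on the order, an identifiability condition (C1), and a condition (C2) on a generalized Fisher information matrix. Fixing $p$ is a real limitation. In the yeast analysis reported there, $n=496$ and $p=15$, so one Gaussian cluster already has 135 parameters.

The consistency theory for penalized likelihood in mixtures also takes $p$ fixed. Keribin (2000) and Gassiat (2002) treated bounded orders. Gassiat and van Handel (2013) removed the bound on the order for location mixtures and found that minimal penalties have order $\log\log n$. Nguyen and Nguyen (2025) weakened the regularity conditions by slightly enlarging the BIC penalty. Maugis and Michel (2011) obtained nonasymptotic risk bounds, but their penalties contain unspecified constants and the order is not their target.

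In high dimension, the order can be estimated by spectral methods when the components have a common covariance (Gassiat and Naulet 2026; Liu and Zhang 2026; Qing 2026). Sharp conditions for BIC itself are known in principal component analysis (Bai, Choi, and Fujikoshi 2018), where the maximized likelihood is explicit. We know of no such result for mixtures with unknown covariances.

The difficulty is one of size. A global entropy bound for a model with $d$ parameters controls the log-likelihood ratio by a multiple of $d\log n$, which is the size of the penalty. An additional factor $\log p$ in a local entropy bound is equally harmful once $p$ is a power of $n$. We prove a bound of order $d\log\log n$ in this range, uniformly over the true means and mixing proportions.

Three results follow. Theorem 1 is a finite-sample version of Zhang's theorem in which $p$ and the true order may grow under an explicit condition. It needs neither (C2) nor bounds on the means or the candidate orders. Theorem 2 gives the exact consistency threshold for unrestricted covariances, under the boundedness assumptions in the abstract. Theorem 3 shows that the other five covariance parameterizations can overfit as soon as $p$ exceeds a multiple of $\log n/\log\log n$.

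Sections 2 and 3 describe the models and the criterion. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. MODEL SPECIFICATION

Let $\phi(\cdot|\mu,\Sigma)$ be the Gaussian density on $\mathbf R^p$, and let $g\ge1$ be an integer. A model of order $m\ge0$ has a miscellaneous cluster $(\mu_\emptyset,\Sigma_\emptyset)$ and primary clusters $(\mu_k,\Sigma_k)$, $1\le k\le m$. Each set $A\subset\{1,\dots,m\}$ with $1\le|A|\le g$ defines a component through

$$\Sigma_A^{-1}=\frac1{|A|}\sum_{k\in A}\Sigma_k^{-1},\qquad \Sigma_A^{-1}\mu_A=\sum_{k\in A}\Sigma_k^{-1}\mu_k. \tag{2.1}$$

The epistatic mixture is $f=\sum_{|A|\le g}w_A\phi(\cdot|\mu_A,\Sigma_A)$, with arbitrary mixing proportions $w_A\ge0$ summing to one. It has $\tau_m=\sum_{i=0}^g\binom mi$ components. The relations (2.1) are linear in the natural parameters $(\Sigma^{-1},\Sigma^{-1}\mu)$, and our upper bounds use no other feature of them.

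Zhang (2013) considers six parameterizations. In EVE the covariances are unrestricted. In the five *shared* parameterizations, the primary covariances are equal (EEE), equal and diagonal (EED), proportional (EVA), proportional and diagonal (EVD), or spherical (EVI). The matrix $\Sigma_\emptyset$ is free in all six. Up to a term not depending on $m$,

$$\dim(m)=am+\tau_m,$$

where $a=q:=p(p+3)/2$ for EVE, and $a\in\{p,p+1\}$ otherwise. For $g=1$, EVE is the ordinary Gaussian mixture with $m+1$ components.

Fix a parameterization and $\delta>0$. The *full model* of order $m$ consists of the mixtures above with $\Sigma_\emptyset,\Sigma_1,\dots,\Sigma_m\succeq\delta I$. Then every $\Sigma_A\succeq\delta I$, and the likelihood is bounded. We let $\mathcal G_m$ be any subset of the full model. Thus further constraints are permitted but not required, and an upper bound on the order corresponds to empty sets $\mathcal G_m$.

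The observations $x_1,\dots,x_n$ are independent with density $f_0$. The true order $m_0$ is the smallest $m$ with $f_0\in\mathcal G_m$. Keeping only the components of positive weight, write

$$f_0=\sum_{k=1}^{K_0}\pi_k\phi(\cdot|\nu_k,\Gamma_k),\qquad \delta I\preceq\Gamma_k\preceq\kappa\delta I, \tag{2.2}$$

and put $\pi_{\min}=\min_k\pi_k$. All these quantities may depend on $n$.

## 3. MODEL-BASED INFERENCE

Let $l_n(f)=\sum_{i\le n}\log f(x_i)$. For $n\ge2$, the estimator $\hat m$ is the smallest minimizer over all $m\ge0$ of

$$\mathrm{BIC}(m)=-2\sup_{f\in\mathcal G_m}l_n(f)+\dim(m)\log n .$$

Put $\Delta_m=|\dim(m)-\dim(m_0)|$ and $r_f=\log(f/f_0)$. With expectations under $f_0$, define

$$\mathrm{KL}(f)=-Er_f,\qquad D_\lambda(f)=\frac{1-Ee^{\lambda r_f}}\lambda\ge0\quad(0<\lambda\le1/2).$$

Then $D_{1/2}(f)=\int(\sqrt f-\sqrt{f_0})^2$ is the squared Hellinger distance. The separation of $f_0$ from a smaller model is measured by

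$$H_m^2=\inf_{f\in\mathcal G_m}D_{1/2}(f),\qquad \mathrm{KL}_m=\inf_{f\in\mathcal G_m}\mathrm{KL}(f).$$

## 4. THEORETICAL PROPERTIES

### 4.1 Order Consistency

We begin with an inequality for linearly structured mixtures.

**Proposition 4.1.** *Let $f_0$ satisfy (2.2). Let $\mathcal F$ consist of the $K$-component Gaussian mixtures with arbitrary weights and covariances $\Sigma_j\succeq\delta I$ for which $(\Sigma_j^{-1},\Sigma_j^{-1}\mu_j)_{j\le K}$ lies in a given linear space of dimension at most $d-K$. Let $0<\lambda\le1/2$ and*

$$L\ge\max\{2,\ \kappa,\ K_0,\ 1/\lambda,\ \log(npd)\}.$$

*Then, for an absolute constant $C_1\ge1$, with probability at least $1-L^{-d}$,*

$$l_n(f)-l_n(f_0)\le-nD_\lambda(f)+C_1\lambda^{-1}d\log L\qquad\text{for all }f\in\mathcal F.$$

Set $L_0=\max\{\kappa,K_0,3\log(2np)\}$. Let $\chi=m_0+2$ for EVE, and $\chi=2p(m_0+2)$ for the shared parameterizations.

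**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If*

$$\chi\log L_0\le c_0\log n, \tag{4.1}$$

*then $P(\hat m>m_0)\le2n^{-c_0a}$. If in addition $nH_m^2\ge\Delta_m\log n$ for all $m<m_0$, then $P(\hat m\ne m_0)\le4n^{-c_0a}$.*

*Remark 4.1.* For EVE with bounded $m_0$ and $\kappa$, condition (4.1) allows even $\log p$ to be a small power of $n$. If $g$ and $\kappa$ are bounded and $p$ is polynomial in $n$, it allows $m_0$ to be a small multiple of $\log n/\log\log n$.

*Remark 4.2.* Theorem 1 of Zhang (2013) follows without (C2) and without a bound on the order. Fix $p$ and $f_0$, and impose the compactness constraints of that article on all clusters, including the miscellaneous one. Each $\mathcal G_m$ is then Hellinger compact, so $H_m>0$ for $m<m_0$, and both conditions of Theorem 1 hold for large $n$. By Proposition 4.1, the maximum likelihood density in $\mathcal G_{m_0}$ converges to $f_0$ in Hellinger distance, in probability. If the true parameter is unique up to relabeling, which is the role of (C1), compactness gives convergence of the estimated parameter up to relabeling.

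### 4.2 The Exact Threshold for Unrestricted Covariances

Define

$$\gamma_n=\min_{m<m_0}\frac{2n\,\mathrm{KL}_m}{\Delta_m\log n}.$$

**Theorem 2.** *Consider EVE. Suppose that $m_0$, $\kappa$, and $1/\pi_{\min}$ are bounded and that $\log p=O(\log n)$. Then $P(\hat m>m_0)\to0$. Moreover:*

*(a) if $\liminf\gamma_n>1$, then $P(\hat m=m_0)\to1$;*

*(b) if $\limsup\gamma_n<1$, then $P(\hat m<m_0)\to1$.*

The means may merge or diverge at any rate, and $p$ may exceed $n$.

*Remark 4.3.* Take $g=1$, $\delta=1/2$, and the full models. Let $f_0$ be the equal mixture of $N(\pm be_1,I)$ for a fixed $b>0$. The closest single Gaussian matches the first two moments, so $\mathrm{KL}_0$ does not depend on $p$. Since $\Delta_0=q+1$, the critical dimension for detecting the two clusters is $2(n\,\mathrm{KL}_0/\log n)^{1/2}$.

### 4.3 Shared Covariance Structures

For a shared parameterization with bounded $m_0$ and $\kappa$, condition (4.1) holds when $p\le c\log n/\log\log n$. This restriction cannot be relaxed by more than a constant factor.

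**Theorem 3.** *Take $g\ge2$, $\delta=1/2$, and the full models. Let*

$$f_0=\frac14\sum_{k=1}^4\phi(\cdot|\nu_k,I),\qquad \nu_1=ne_1,\quad\nu_2=ne_2,\quad\nu_3=\nu_1+\nu_2,\quad\nu_4=ne_3,$$

*so that $m_0=2$. There is an absolute constant $C_2$ such that, if $\alpha<1/2$ is fixed and*

$$C_2\frac{\log n}{\log\log n}\le p\le n^\alpha,$$

*then $P(\hat m>2)\to1$ for each of EEE, EED, EVA, EVD, and EVI, whereas $P(\hat m=2)\to1$ for EVE.*

A third primary cluster costs about $p\log n$. It can take over the fourth component and release the miscellaneous cluster, whose free covariance then gains a multiple of $p^2\log\log n$ by fitting noise. This is a high-dimensional form of the phenomenon found by Hartigan (1985). It also shows that the factor $\log L$ in Proposition 4.1 cannot be removed.

## 5. DISCUSSION

The parameterizations fail in opposite ways. Under the assumptions of Theorem 2, EVE can lose clusters but asymptotically does not invent them. A shared structure makes an extra cluster cheap, while the miscellaneous covariance remains free and has order $p^2$ parameters.

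Our results concern global maxima of the likelihood, a correctly specified model, and selection within one parameterization. Theorem 3 is a worst-case statement and does not assert failure at every $f_0$. We have not determined the behavior of BIC when $\gamma_n\to1$, nor whether the restriction on $m_0$ in (4.1) is necessary.

## APPENDIX A: TECHNICAL PRELIMINARIES

The letters $C$ and $c$ denote positive absolute constants unless stated otherwise. A *quadratic* is a polynomial of degree at most two, and $\|R\|_2$ is its $L_2$ norm under the standard Gaussian law. We use Dudley's entropy bound, Sudakov's inequality, and the following facts. All but (F3) can be found in, or read off from, Vershynin (2018).

**(F1)** A centered quadratic $R$ in a standard Gaussian vector satisfies
$$P\{|R|>C(\sqrt x\|R\|_2+x\|\nabla^2R\|_{\rm op})\}\le2e^{-x},\qquad x\ge1.$$
Hence $Ee^{c|R|}\le2$ for every quadratic with $\|R\|_2\le1$.

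**(F2)** In a normed space of dimension $d$, a ball of radius $\rho$ has an $\eta$-net of at most $(1+2\rho/\eta)^d$ points. The maximum of a seminorm on the unit ball is at most twice its maximum on a $1/2$-net.

**(F3)** (Warren 1968.) For $h\ge d$, any $h$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eDh/d)^d$ sign vectors in $\{-1,1\}^h$.

Write $x_i=\nu_{k_i}+\Gamma_{k_i}^{1/2}z_i$, with independent labels $k_i\sim\pi$ and standard Gaussian vectors $z_i$. For a $K$-component mixture $f$ with covariances $\Sigma_j\succeq\delta I$, ignoring components of weight zero, put

$$\ell_j=\log\{w_j\phi(\cdot|\mu_j,\Sigma_j)\},\qquad Q_{jk}(z)=\{\ell_j-\log\phi(\cdot|\nu_k,\Gamma_k)\}(\nu_k+\Gamma_k^{1/2}z),$$

and $b_{jk}=-EQ_{jk}$. Then

$$r_f(x_i)\le\max_jQ_{jk_i}(z_i)+\log K+\log(1/\pi_{k_i}). \tag{A.1}$$

Each $Q=Q_{jk}$ satisfies

$$Ee^Q\le1,\qquad\|\nabla^2Q\|_{\rm op}\le\kappa,\qquad\operatorname{Var}Q\le2\kappa\,b(Q),\quad\text{where } b(Q)=-EQ. \tag{A.2}$$

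Indeed, in the coordinate $z$ the $j$th component is $N(\mu,\Lambda^{-1})$ with $0\prec\Lambda\preceq\kappa I$. Thus $\nabla^2Q=I-\Lambda$ and

$$\operatorname{Var}Q=\tfrac12\|I-\Lambda\|_F^2+|\Lambda\mu|^2,\qquad b(Q)=\log\frac1{w_j}+\tfrac12(\operatorname{tr}\Lambda-p-\log\det\Lambda+\mu^T\Lambda\mu).$$

Now use $y-1-\log y\ge(y-1)^2/(2\kappa)$ on $(0,\kappa]$. Property (A.2) is preserved by sums over independent Gaussian vectors.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be independent with $Ee^{\xi_i}\le B$. With probability at least $1-e^{1-u}$, every set $S$ satisfies $\sum_{i\in S}\xi_i\le u+|S|\log(NB)$.*

*Proof.* The variable $\sum_S\prod_{i\in S}\{e^{\xi_i}/(NB)\}$ has mean at most $(1+1/N)^N\le e$. Apply Markov's inequality. □

**Lemma A.2.** *Let $\mathcal Q$ be a family of quadratics in a standard Gaussian vector that satisfy (A.2) and lie in a linear space of dimension at most $d+1$. Let $u\ge d\ge1$. With probability at least $1-3e^{-u}$, for all $Q\in\mathcal Q$ and $0<\epsilon\le1$,*

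$$\text{(a)}\ \ |Q+b(Q)|\le\epsilon b(Q)+C\kappa u/\epsilon,\qquad\text{(b)}\ \ Q\le C\{d\log(2\kappa)+u\}.$$

*Proof.* Give the span of the centered polynomials $\bar Q=Q+b(Q)$ the norm $\|R\|_*=\|R\|_2/\sqrt u+\|\nabla^2R\|_{\rm op}$. Apply (F1) with $x=5u$ on a $1/2$-net. By (F2), with probability at least $1-2e^{-u}$, we have $|R|\le Cu\|R\|_*$ throughout the span. Hence $|\bar Q|\le C(\sqrt{\kappa u\,b(Q)}+\kappa u)$, which gives (a).

By (a), $Q\le0$ unless $b(Q)\le C\kappa u$, and in that case $\|\bar Q\|_*\le C\kappa$. Partition the latter polynomials into at most $(C\kappa)^{d+1}$ classes of $\|\cdot\|_*$-diameter at most one. In each class choose $Q'$ with $b(Q')$ within one of the infimum. Then $Q\le Q'+Cu+1$ on the class. Since $Ee^{Q'}\le1$, all the representatives are at most $(d+1)\log(C\kappa)+u$ outside an event of probability $e^{-u}$. □

The next lemma combines (F3) with the random extraction argument of Dudley (1978) and random hyperplanes as in Goemans and Williamson (1995). Related covering bounds, which involve the ambient dimension, are given by Zhang and Kileel (2023).

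**Lemma A.3.** *Let $P:\mathbf R^d\to\mathbf R^N$ be a polynomial map of degree at most $D\ge1$, and let $\varepsilon$ be a vector of independent random signs. With probability at least $1-2e^{-u}$,*

$$\langle\varepsilon,P(\theta)\rangle^2\le C\{d\log(2D)+u\}\,|P(\theta)|^2\qquad\text{for all }\theta.$$

*Proof.* Take $M\ge2$ unit vectors $P(\theta)/|P(\theta)|$ at mutual distances greater than $\eta\in(0,2]$. A hyperplane with a Gaussian normal separates a given pair with probability at least $\eta/\pi$. Among $h=d+\lceil(2\pi/\eta)\log M\rceil$ independent hyperplanes, the expected number of pairs never separated is at most $1/2$. So some choice gives $M$ distinct sign vectors, and $M\le(4eDh/d)^d$ by (F3).

With $y=M^{1/d}$, this implies $y\le CD\eta^{-1}(1+\log y)\le CD\eta^{-1}\sqrt y$. Hence $M\le(CD/\eta)^{2d}$. The entropy integral of the normalized image, with the origin added, is therefore at most $C\sqrt{d\log(2D)}$. Dudley's bound in tail form (Vershynin 2018, Theorem 8.1.6) completes the proof. □

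## APPENDIX B: PROOF OF PROPOSITION 4.1

The use of $D_\lambda$ is in the spirit of the information inequalities of T. Zhang (2006). The symmetrization with a negative quadratic term in Step 5 follows Liang, Rakhlin, and Sridharan (2015).

Put $t=d\log L$. It suffices to prove the result with failure probability $Ce^{-t}$ for $L$ larger than an absolute constant, since $L$ can then be replaced by a fixed power of itself. By continuity, we may restrict $\mathcal F$ to a countable set of mixtures with positive weights.

Treat the constant terms of the $\ell_j$ as free coordinates. Then $(\ell_j)_{j\le K}$ is a linear function of a parameter $\theta\in\mathbf R^d$, and $Q_{jk}$ and $b_{jk}$ are affine in $\theta$. Extend the sample by an independent copy $x_{n+1},\dots,x_{2n}$.

Let $Y_f=(f/f_0)^{\lambda/2}$, $s(Y)=4(Y-1)/(Y+3)$, and $s_f=s(Y_f)$. For $Y>0$ and $s=s(Y)$,

$$\log Y\le s-\frac{s^2}{16}+\Big(\log\frac Y3\Big)_+,\qquad s+\frac{s^2}{16}+\Big(\frac Y2-1\Big)_+\le\frac{Y^2-1}2. \tag{B.1}$$

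For the first inequality, write $Y=(4+3s)/(4-s)$. When $Y\le3$, that is, $s\le4/3$, the derivative of $s-s^2/16-\log Y$ in $s$ has the sign of $s(6-4s+3s^2/8)$, hence of $s$. For $Y>3$, use the monotonicity of $s-s^2/16$. The second inequality follows from $s\le Y-1$, $|s|\le\frac43|Y-1|$, and $(Y/2-1)_+\le(Y-1)^2/8$.

**Step 1. A deterministic partition.** Let $J=\lceil2\log_2(pd)\rceil\le CL$. The *pattern* of $f$ records which of the inequalities

$$b_{jk}\le2^hL^5,\qquad j\le K,\ k\le K_0,\ 0\le h\le J,$$

hold. Apply (F3) after raising the thresholds slightly to avoid ties at one representative of each pattern. Since $K\le d$, there are at most $\{4eK_0(J+1)\}^d\le L^{Cd}$ patterns.

Call $(j,k)$ *near* if $b_{jk}\le L^5$, and *far* otherwise. By (A.2), near pairs have $\|Q_{jk}\|_2\le2L^5$. Within a pattern, the arrays $(Q_{jk})_{\rm near}$ lie in a linear space of dimension at most $d+1$. By (F2), the pattern splits into at most $L^{Cd}$ *cells* on which

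$$\max_{\rm near}\|Q_{jk}-Q'_{jk}\|_2\le L^{-2}$$

for any two members. In each cell choose a representative $f'$ for which $nE(Y_{f'}/2-1)_+$ is within one of its infimum over the cell. Primes will refer to the representative of the cell of $f$.

**Step 2. Few observations are exceptional.** We show that, with probability at least $1-Ce^{-t}$, every $f$ has a set $S_f\subset\{1,\dots,2n\}$ with $|S_f|\le d/L$ such that, for $i\notin S_f$,

$$\max_{j:(j,k_i)\ \rm near}|\ell_j(x_i)-\ell_j'(x_i)|\le\frac14,\qquad\sum_{j:(j,k_i)\ \rm far}\frac{e^{\ell_j(x_i)}}{f_0(x_i)}\le e^{-L^4}. \tag{B.2}$$

Consider a linear space, of dimension at most $d+1$, of arrays $R=(R_{jk})$ of quadratics, with norm $\|R\|=\max_{j,k}\|R_{jk}\|_2$. On a $1/2$-net of its unit ball, apply Lemma A.1 to $\xi_i=c\max_j|R_{jk_i}(z_i)|$, with $B=2K$ and $u=Ct$. By (F2),

$$\sum_{i\in S}\max_j|R_{jk_i}(z_i)|\le C(t+|S|L)\qquad\text{for all }S\text{ and all }\|R\|\le1.$$

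With a suitable constant, this holds simultaneously for any $L^{Cd}$ prescribed spaces, outside an event of probability $e^{-t}$. In particular,

$$\#\{i:\max_j|R_{jk_i}(z_i)|\ge L^2/4\}\le Ct/L^2. \tag{B.3}$$

We use two spaces for each pattern. First, take $R_{jk}=L^2(Q_{jk}-Q'_{jk})$ on near pairs and zero elsewhere. Then (B.3) bounds the number of violations of the first part of (B.2).

Second, for a far pair with $\rho/2<b_{jk}\le\rho=2^hL^5$, $1\le h\le J$, take $R_{jk}=(Q_{jk}+b_{jk})/\sqrt{2\kappa\rho}$, and take zero elsewhere. Then $\|R\|\le1$ by (A.2). If $Q_{jk}(z)>-L^5/2$, then $Q_{jk}(z)+b_{jk}>\rho/4$, so $R_{jk}(z)\ge L^2/4$. By (B.3), this occurs for at most $Ct/L^2$ observations.

The remaining far pairs have $b_{jk}>(pd)^2L^5$. With probability at least $1-e^{-t}$, $\max_i|z_i|^2\le CpdL$. A centered quadratic satisfies $|R(z)|\le C(p+|z|^2)\|R\|_2$. For these pairs, therefore,

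$$|Q_{jk}(z_i)+b_{jk}|\le CpdL\sqrt{2\kappa b_{jk}}\le b_{jk}/2,$$

and $Q_{jk}(z_i)\le-L^5/2$ for every $i$.

Finally, $E(1/\pi_{k_i})=K_0$. By Lemma A.1, with probability at least $1-e^{-t}$,

$$\sum_{i\in S}\log(1/\pi_{k_i})\le C(t+|S|L)\qquad\text{for all }S. \tag{B.4}$$

So at most $Ct/L^2$ observations have $\pi_{k_i}<e^{-L^2}$.

Let $S_f$ collect the three exceptional sets. Its size is at most $Ct/L^2\le d/L$. Outside it, the sum in (B.2) is at most $Ke^{-L^5/2+L^2}\le e^{-L^4}$.

**Step 3. Exceptional observations contribute little.** Condition on the labels. There are at most $(nK+1)^{d/L}\le e^{Cd}$ choices of a set $S\subset\{1,\dots,n\}$ with $|S|\le d/L$ and a map $j:S\to\{1,\dots,K\}$. For each choice, apply Lemma A.2(b), with $u=Ct$, to the family $\sum_{i\in S}Q_{j(i)k_i}(z_i)$. Together with (A.1) and (B.4), this gives

$$\sum_{i\in S}r_f(x_i)\le Ct\qquad\text{for all }f\text{ and all }|S|\le d/L, \tag{B.5}$$

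with probability at least $1-Ce^{-t}$.

**Step 4. Large likelihood ratios.** We have $\exp\{(\log(Y/2))_+\}=1+(Y/2-1)_+$. Markov's inequality and a union bound show that, with probability at least $1-e^{-t}$, every representative satisfies

$$\sum_{i\le n}\Big(\log\frac{Y_{f'}(x_i)}2\Big)_+\le nE(Y_{f'}/2-1)_++Ct.$$

Suppose $i\notin S_f$ and $Y_f(x_i)>3$. By (B.2), $f/f_0\le e^{1/4}f'/f_0+e^{-L^4}$ at $x_i$. Since $f/f_0>3$ there, it follows that $Y_f(x_i)\le\frac32Y_{f'}(x_i)$. For the indices in $S_f$, apply (B.5) to those with $r_f(x_i)>0$. By the choice of $f'$,

$$\sum_{i\le n}\Big(\log\frac{Y_f(x_i)}3\Big)_+\le nE(Y_f/2-1)_++Ct\qquad\text{for all }f. \tag{B.6}$$

**Step 5. The bounded part.** We show that, with probability at least $1-Ce^{-t}$,

$$T:=\sup_f\Big[\sum_{i\le n}(s_f-s_f^2/16)(x_i)-nE(s_f+s_f^2/16)\Big]\le Ct. \tag{B.7}$$

For fixed $f$, Chebyshev's inequality and $|s_f|\le4$ give, with probability at least $1/2$,

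$$\sum_{i\le n}(s_f+s_f^2/32)(x_{n+i})\le nE(s_f+s_f^2/32)+C\sqrt{nEs_f^2}\le nE(s_f+s_f^2/16)+C.$$

Put $v_i=s_f(x_i)-s_f(x_{n+i})$, so that $v_i^2\le2\{s_f^2(x_i)+s_f^2(x_{n+i})\}$. Exchanging $x_i$ and $x_{n+i}$ at random yields

$$P(T>y+C)\le2P\Big\{\sup_f\sum_{i\le n}(\varepsilon_iv_i-v_i^2/64)>y\Big\}. \tag{B.8}$$

Condition on the $2n$ observations and their labels, in the event of Step 2. Fix a cell and an index $i$. Consider

$$F_i(\zeta)=s\Big(\Big\{\sum_{j:(j,k_i)\ \rm near}\frac{e^{\ell'_j(x_i)}}{f_0(x_i)}\,e^{\zeta_j}\Big\}^{\lambda/2}\Big).$$

If the sum is empty, $F_i$ is constant. Otherwise the sum has positive real part on the complex polydisc $\max_j|\zeta_j|<1$, so $F_i$ is holomorphic there and $|F_i|\le4$. By Cauchy's estimate along complex lines through the origin, its homogeneous Taylor term of degree $h$ is at most $4\cdot4^{-h}$ in modulus when $\max_j|\zeta_j|\le1/4$.

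Truncate the Taylor series at degree $\lceil L\rceil$ and substitute $\zeta_j=\ell_j(x_i)-\ell'_j(x_i)$. This gives a polynomial $P_i(\theta)$ that depends only on the cell and the data. By (B.2), omitting the far components changes $Y_f(x_i)$ by at most $e^{-\lambda L^4/2}\le1/n$. Since $s$ is 2-Lipschitz on $[0,\infty)$,

$$|s_f(x_i)-P_i(\theta)|\le C/n\qquad(i\notin S_f).$$

Let $\mathcal I=\{i\le n:i\notin S_f,\ n+i\notin S_f\}$ and $P=(P_i-P_{n+i})_{i\in\mathcal I}$. Then

$$\sum_{i\le n}(\varepsilon_iv_i-v_i^2/64)\le Cd+\langle\varepsilon,P\rangle-\frac{|P|^2}{64}\le Cd+16\frac{\langle\varepsilon,P\rangle^2}{|P|^2},$$

with $0/0=0$. There are at most $L^{Cd}(n+1)^{d/L}\le L^{Cd}$ choices of the cell and of $\mathcal I$. Lemma A.3 with $u=Ct$ bounds the right side by $Ct$ for all of them, outside an event of probability $e^{-t}$. With (B.8), this proves (B.7).

Combining (B.1), (B.6), and (B.7), we obtain

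$$\frac\lambda2\{l_n(f)-l_n(f_0)\}\le\frac n2E(Y_f^2-1)+Ct=-\frac\lambda2nD_\lambda(f)+Ct.\qquad□$$

## APPENDIX C: PROOFS OF THE THEOREMS

### Proof of Theorem 1

Put $d_m=(m+1)q+\tau_m$. By (2.1), $\mathcal G_m$ lies in a family to which Proposition 4.1 applies with $d=d_m$.

With $d_{-1}=0$, the increments $d_m-d_{m-1}$ are nondecreasing. Hence $d_m/(m+1)$ is nondecreasing, and $d_{m'}-d_m\ge d_{m'}(m'-m)/(m'+1)$ for $m<m'$. Also $\Delta_m=|d_m-d_{m_0}|$ for EVE, and $\Delta_m\ge|d_m-d_{m_0}|/(2p)$ otherwise. It follows that

$$d_m\le\chi\Delta_m\qquad(m\ne m_0).$$

Let $d_*=(n+1)(q+1)$, so that $\log(npd_*)\le L_0$. Take $c_0=1/(8C_1)$. For $m\ne m_0$, set

$$d=\min(d_m,d_*),\qquad\lambda=\tfrac12,\qquad\log L=c_0\Delta_m\log n/d.$$

Then $L\ge L_0$ by (4.1). If $d_m\le d_*$, Proposition 4.1 shows that, with probability at least $1-n^{-c_0\Delta_m}$,

$$\sup_{\mathcal G_m}l_n-l_n(f_0)\le-nH_m^2+\tfrac14\Delta_m\log n. \tag{C.1}$$

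This covers all $m<m_0$, because (4.1) implies $m_0+1\le n$ and $\tau_{m_0}\le2^{m_0}\le n$.

If $d_m>d_*$, Carathéodory's theorem shows that each $f\in\mathcal G_m$ agrees at $x_1,\dots,x_n$ with a mixture of $n+1$ of its components. Applying the proposition to all $(n+1)$-component mixtures with covariances at least $\delta I$ gives (C.1) without the term $-nH_m^2$.

Now $\sup_{\mathcal G_{m_0}}l_n\ge l_n(f_0)$. These bounds therefore give $\mathrm{BIC}(m)>\mathrm{BIC}(m_0)$ when $m>m_0$, and also when $m<m_0$ and $nH_m^2\ge\Delta_m\log n$. As $\Delta_m\ge a|m-m_0|$, the failure probabilities on either side of $m_0$ sum to at most $\sum_{h\ge1}n^{-c_0ah}$. This is at most $2n^{-c_0a}$ whenever the latter is below one. □

### Proof of Theorem 2

Constants may now depend on the bounds for $m_0$, $\kappa$, and $1/\pi_{\min}$. Mixtures of order at most $m_0$ have a bounded number $K$ of components. Put $\beta_k=\min_jb_{jk}$, $\sigma=\sqrt{\log n}$, and $\psi(r)=e^r-1-r$. Note that $E\psi(r_f)=\mathrm{KL}(f)$.

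**Lemma C.1.** *For $n\ge3$, every $f$ in a full EVE model of order at most $m_0$ has the following properties.*

*(a) $\frac12\sum_k\pi_k\beta_k-C\le\mathrm{KL}(f)\le\sum_k\pi_k\beta_k$, and $Er_f^2\le C\{1+\mathrm{KL}(f)\}^2$.*

*(b) If $P(r_f<-\sigma)\le\pi_{\min}/2$, then $Er_f^2\le C\sigma\,\mathrm{KL}(f)+C/n$.*

*Proof.* Condition on the label $k$, write $E_k$ for the conditional expectation, and take gradients in $z$. Let $x\ge1$. With probability at least $1-Ce^{-x}$, for all $j$,

$$|Q_{jk}+b_{jk}|\le b_{jk}/2+Cx,\qquad|\nabla Q_{jk}|^2\le C(b_{jk}+x).$$

The first bound is Lemma A.2(a). For the second, $\nabla Q_{jk}$ is $\kappa$-Lipschitz and $E|\nabla Q_{jk}|^2\le2\operatorname{Var}Q_{jk}$, so Gaussian concentration applies.

On this event, $G=\log\sum_je^{Q_{jk}}$ satisfies $-\frac32\beta_k-Cx\le G\le-\frac12\beta_k+Cx$. The weights $\omega_j=e^{Q_{jk}-G}$ satisfy

$$\sum_j\omega_jb_{jk}\le-2\sum_j\omega_jQ_{jk}+Cx\le-2G+2\log K+Cx\le3\beta_k+Cx.$$

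Since $\nabla G=\sum_j\omega_j\nabla Q_{jk}$, we get $|\nabla G|^2\le C(\beta_k+x)$. The same bounds hold for the function $G_0$ built from $f_0$, whose $\beta_k$ is at most $\log(1/\pi_k)$. As $r_f=G-G_0$, with probability at least $1-Ce^{-x}$,

$$r_f\le-\beta_k/2+Cx,\qquad|r_f|+|\nabla r_f|^2\le C(\beta_k+x). \tag{C.2}$$

Integrating these tails gives the lower bound on $\mathrm{KL}(f)$, and then the second moment bound. The upper bound on $\mathrm{KL}(f)$ follows from convexity of the divergence and $f\ge e^{\ell_j}$.

For (b), let $U=(-r_f-\sigma)_+$. Given any label, $U$ vanishes with probability at least $1/2$. Hence (C.2), with constant $x$, gives $\beta_k\le C\sigma$.

The Gaussian Cheeger inequality states that $E|h|\le CE|\nabla h|$ for locally Lipschitz $h$ with median zero, in every dimension (Bobkov and Houdré 1997). Applied to $h=U^2$, it gives $E_kU^2\le CE_k(U|\nabla r_f|)$. By (C.2) with $x=3\log n$, $|\nabla r_f|\le C\sigma$ outside an event of probability $Cn^{-3}$. Also $E_k(r_f^2|\nabla r_f|^2)\le C\sigma^3$. The Cauchy–Schwarz inequality now yields

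$$E_kU^2\le C\sigma E_kU+C/n.$$

To finish, use the pointwise bounds $U\le\psi(r_f)$ and $r_f^2\le2U^2+C\sigma\psi(r_f)$. □

We also need a cruder uniform bound. Condition on the labels. For each of the $K^n$ maps $j(\cdot)$, apply Lemma A.2(a) to $\sum_{i\le n}Q_{j(i)k_i}(z_i)$ with $u=C(p^2+n)$. Combine this with (A.1) and the law of large numbers for the label counts. For fixed $\epsilon>0$, with probability tending to one,

$$l_n(f)-l_n(f_0)\le-(1-\epsilon)n\sum_k\pi_k\beta_k+C_\epsilon(p^2+n) \tag{C.3}$$

for all $f$ in the full EVE models of order at most $m_0$.

Condition (4.1) holds for large $n$, so $P(\hat m>m_0)\to0$. For $m<m_0$ we have $\Delta_m\asymp d_m\asymp p^2$. Put $B_n=p^2\log n$. By passing to subsequences, we may assume that one of two cases holds for all $n$:

$$\text{(I)}\ \ B_n\le n(\log n)^{1/4},\qquad\qquad\text{(II)}\ \ B_n>n(\log n)^{1/4}.$$

*Part (a).* In case (II), $p^2+n=o(B_n)$. So (C.3) and Lemma C.1(a) give, with probability tending to one,

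$$\sup_{\mathcal G_m}l_n-l_n(f_0)\le-(1-\epsilon)n\,\mathrm{KL}_m+o(B_n).$$

In case (I), take $\lambda=(\log n)^{-3/4}$ and $L=C\log n$ in Proposition 4.1. Its remainder is $o(B_n)$. Suppose first that $f$ satisfies the hypothesis of Lemma C.1(b). Since $\psi(\lambda r)\le\lambda^2\{\psi(r)+r^2/2\}$,

$$D_\lambda(f)=\mathrm{KL}(f)-\lambda^{-1}E\psi(\lambda r_f)\ge(1-C\lambda\sigma)\mathrm{KL}(f)-C/n,$$

and $\lambda\sigma\to0$. For any other $f$, write

$$D_\lambda(f)=E\{(1-e^{\lambda r_f})/\lambda+e^{r_f}-1\}.$$

The integrand is nonnegative, and it is at least $\sigma/2-1$ where $r_f<-\sigma$. Thus $nD_\lambda(f)\ge cn\sigma$, and $n\sigma/B_n\to\infty$.

In both cases, $\liminf\gamma_n>1$ implies that, with probability tending to one,

$$\sup_{\mathcal G_m}l_n-l_n(f_0)<-\tfrac12\Delta_m\log n\qquad\text{for all }m<m_0.$$

This proves (a).

*Part (b).* For some $\epsilon>0$ and all large $n$, choose $m<m_0$ and a nonrandom $f\in\mathcal G_m$ with $2n\,\mathrm{KL}(f)\le(1-\epsilon)\Delta_m\log n$.

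In case (I), $(\sigma-1)P(r_f<-\sigma)\le\mathrm{KL}(f)=o(\sigma)$. Lemma C.1(b) applies and gives $nEr_f^2\le C\sigma B_n+C$. In case (II), Lemma C.1(a) gives $nEr_f^2\le CB_n^2/n$. Both bounds are $o(B_n^2)$, so

$$l_n(f)-l_n(f_0)=-n\,\mathrm{KL}(f)+o_P(B_n).$$

By Proposition 4.1, $\sup_{\mathcal G_{m_0}}l_n-l_n(f_0)=O_P(p^2\log\log n)=o_P(B_n)$. Therefore

$$\mathrm{BIC}(m)-\mathrm{BIC}(m_0)\le-\epsilon\Delta_m\log n+o_P(B_n).$$

So $P(\hat m=m_0)\to0$, and (b) follows. □

### Proof of Theorem 3

Random inequalities below hold with probability tending to one. Let $n_k$ count the observations with label $k$.

**Orders at most two.** By the formula for $b(Q)$ in Appendix A, a bound $b_{jk}\le C$ implies

$$w_j\ge c,\qquad\tfrac12I\preceq\Sigma_j\preceq C'I,\qquad|\mu_j-\nu_k|\le C'. \tag{C.4}$$

The $\nu_k$ are at least $n$ apart, so for large $n$ a component satisfies (C.4) for at most one $k$. Models of order below two have at most two components. Hence $\max_k\beta_k\to\infty$ uniformly over them, and $\mathrm{KL}_m\to\infty$ by Lemma C.1(a). Since $p^2\log n=o(n)$, Theorem 2 proves the assertion for EVE.

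Now fix a shared parameterization, and let $f\in\mathcal G_2$ have $l_n(f)\ge l_n(f_0)$. By (C.3), all $\beta_k\le C$. So (C.4) matches the four labels bijectively with the four components, say by $k\mapsto j(k)$.

We have $\max_i|z_i|\le C\sqrt n$. At $x_i$, the matched component therefore contributes at least $e^{-Cn}$ to $f$, and each other component at most $e^{-cn^2}$. The same holds for $f_0$. Writing $Q^\circ_{jk}=Q_{jk}-\log w_j$, we obtain

$$l_n(f)-l_n(f_0)\le1+\sum_kn_k\log(4w_{j(k)})+\sum_iQ^\circ_{j(k_i)k_i}(z_i).$$

The first sum is at most $\sum_kn_k\log(4n_k/n)=O_P(1)$. The $Q^\circ_{jk}$ satisfy (A.2). Lemma A.2(b), applied given the labels to each of the 24 bijections, bounds the second sum by $Cp^2$. As the full models are nested,

$$\sup_{\mathcal G_m}l_n-l_n(f_0)\le Cp^2\qquad(m\le2). \tag{C.5}$$

**A family of perturbations.** Condition on the labels, with $N=n_4\ge n/5$. Sums over $i$ in this and the next step run over observations with label 4. Let $h=\lfloor p/2\rfloor$ and $R=(\log n)^{1/8}$.

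On the sphere $\|B\|_F=R$ of $h\times h$ matrices, at least half of the uniform measure has $\|B\|_{\rm op}\le3R/\sqrt h$ for large $n$. This follows from the usual bound on the norm of a Gaussian matrix. A cap of chordal radius 2 has measure at most $(2/R)^{h^2-1}$. We can thus choose $M=\lceil\frac12(R/2)^{h^2-1}\rceil$ such matrices at mutual Frobenius distances at least 2. Note that $\log M\asymp p^2\log\log n$.

Let $u$ and $v$ be the first two blocks of $h$ coordinates of $z$, and put

$$y_B(z)=\exp(v^TBu-|Bu|^2/2).$$

This is the likelihood ratio, relative to $N(0,I)$, of the Gaussian law under which $v$ given $u$ is $N(Bu,I)$. Its covariance is at least $(1+\|B\|_{\rm op})^{-2}I\succeq I/2$ for large $n$.

Since $\|B^TB'\|_F\le3R^2/\sqrt h\to0$, integrating first over $v$ gives, uniformly,

$$Ey_By_{B'}=Ee^{u^TB^TB'u}=e^{\langle B,B'\rangle+o(1)},\qquad Ey_B^k=Ee^{k(k-1)|Bu|^2/2}\le e^{k^2R^2}=n^{o(1)}$$

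for each fixed integer $k\ge1$. Also $\langle B,B'\rangle\le R^2-2$ for $B\ne B'$. The centered variables $e_B=e^{-R^2/2}(y_B-1)$ therefore satisfy

$$Ee_B^2=1+o(1),\qquad E(e_B-e_{B'})^2\ge2-2e^{-2}-o(1).$$

Truncate at $T=n^{(1-2\alpha)/8}$, setting $\bar e_B=\min(e_B,T)$ and $X_B=\bar e_B-E\bar e_B$. A sufficiently high moment gives $E(e_B-\bar e_B)^2\le n^{-2}$. For large $n$, then,

$$|E\bar e_B|\le1/n,\qquad E\bar e_B^2\le3/2,\qquad|X_B|\le2T,\qquad E(X_B-X_{B'})^2\ge1.$$

**The gain in likelihood.** Let $Z=\max_BN^{-1/2}\sum_iX_B(z_i)$. We compare $Z$ with a Gaussian maximum by Lindeberg's method with a smooth maximum, as in Chatterjee (2005). The function $F(x)=\beta^{-1}\log\sum_Be^{\beta x_B}$ is within $\beta^{-1}\log M$ of $\max_Bx_B$. Its third derivative in a direction $w$ is bounded by $8\beta^2\|w\|_\infty^3$.

Replace the vectors $X(z_i)$ one at a time by normalized sums of two independent copies. This preserves the first two moments, so it changes the expectation of $F$ by at most $C\beta^2T^3/\sqrt N$ in total. Repeat with $2N,4N,\dots$ summands. The errors form a geometric series, and the central limit theorem gives

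$$EZ\ge E\max_BW_B-\beta^{-1}\log M-C\beta^2T^3/\sqrt N,$$

where $W$ is centered Gaussian with the covariance of $X$. Sudakov's inequality gives $E\max_BW_B\ge c\sqrt{\log M}$. Take $\beta$ to be a large multiple of $\sqrt{\log M}$. Since $T^3\sqrt{\log M/N}\to0$, we get $EZ\ge c\sqrt{\log M}$.

For a maximum $S$ of sums of $N$ iid centered variables bounded by one, each of variance at most $\varsigma^2$, one has $\operatorname{Var}S\le C(N\varsigma^2+ES)$ (Boucheron, Lugosi, and Massart 2013, chap. 11). Here this reads $\operatorname{Var}Z\le C(1+TEZ/\sqrt N)$. Hence $Z\ge c_1\sqrt{\log M}$ for an absolute constant $c_1>0$. By Hoeffding's inequality, $\sum_i\bar e_B(z_i)^2\le2N$ for all $B$, outside an event of probability $Me^{-N/(2T^4)}\to0$.

Choose $B$ attaining $Z$, and put $\vartheta=(c_1/4)\sqrt{\log M/N}$ and $w=\vartheta e^{-R^2/2}$. Since $\vartheta T\to0$,

$$\sum_i\log\{1+w(y_B(z_i)-1)\}\ge\vartheta\sum_i\bar e_B(z_i)-\vartheta^2\sum_i\bar e_B(z_i)^2\ge\frac{c_1^2}8\log M-o(1). \tag{C.6}$$

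**Order three.** Take primary means $\nu_1,\nu_2,\nu_4$, all with covariance $I$. Give weight $1/4$ to each of the first two primary clusters and to their epistatic cluster, and weight $(1-w)/4$ to the third. Give weight $w/4$ to the miscellaneous density $\phi(x|\nu_4,I)y_B(x-\nu_4)$. This mixture belongs to $\mathcal G_3$ in all five parameterizations.

Since $f_0(x_i)\le\frac14(1+1/n)\phi(x_i|\nu_{k_i},I)$ for every observation, (C.6) yields

$$\sup_{\mathcal G_3}l_n-l_n(f_0)\ge cp^2\log\log n.$$

Combining this with (C.5), we find for every $m\le2$ that

$$\mathrm{BIC}(3)-\mathrm{BIC}(m)\le-cp^2\log\log n+Cp^2+Cp\log n.$$

The right side is negative for large $n$ when $C_2$ is large enough. □
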